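# On a Short Proof for Testing of Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted sampler should output each solution of a Boolean formula $\varphi$ with probability proportional to its weight. Meel ⓡ Pote ⓡ Chakraborty (2020) proved that their tester Barbarik2 separates $\varepsilon$-close samplers from $\eta$-far, subquery consistent ones using $\tilde O\big(tilt(\mathtt{wt},\varphi)^2/(\eta(\eta-6\varepsilon)^3)\big)$ samples. The central step of their proof sorts the solutions into three classes and estimates the mass of each.

We prove the same theorem, for the same algorithm, with no such decomposition. The tester draws one solution from each of two samplers, and we compare the probability of this pair with that of the reversed pair. A single summation shows that the pair fails to expose an $\eta$-far sampler with probability at most $(1+\eta/2)(1-\eta/2)$. The only outside result used is the Chernoff–Hoeffding bound.

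## 1 Introduction

Probabilistic inference often relies on programs that draw weighted random solutions of a set of constraints. The fastest such programs are heuristic, so their output has to be tested. Black-box tests need a number of samples polynomial in the number of solutions, which is usually out of reach.

Barbarik2 [7] avoids this cost by conditioning. It draws $x$ from the sampler under test, whose distribution we call $q$, and $y$ from the ideal distribution $p$. It then runs the tested sampler on a formula whose only solutions are $x$ and $y$, and rejects if $x$ appears too often. Once the pair is fixed, this is a routine test of a biased coin. The substance of the analysis lies in one question: *why does a random pair expose a sampler that is far from ideal?*

The proof in [7] treats the two samples separately. It divides the solutions into undersampled, mildly oversampled and heavily oversampled ones, and shows that $x$ often lands in the last class and $y$ in the first.

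Our contribution is a direct answer. For a threshold $hi\le 1+\eta/2$, the coin test detects the pair unless
$$q(x)\,p(y)\le hi\cdot p(x)\,q(y).$$
The left side is the probability of drawing the pair, and $p(x)q(y)$ is the probability of drawing it in reverse order. The inequality that defines failure can therefore be summed to bound the probability of failure. The sum is at most $hi$ times the overlap $\sum_\sigma\min\{p(\sigma),q(\sigma)\}$, and being $\eta$-far means exactly that this overlap is at most $1-\eta/2$.

Appendix A contains the complete proof. Appendix B, which the proof does not use, shows that the same argument supports better parameters, with a sample complexity linear in the tilt.

## 2 Notations and Preliminaries

We use the model of [7]. Fix a satisfiable formula $\varphi$, a set $S$ of its variables, and a weight function $\mathtt{wt}:\{0,1\}^{|S|}\to(0,1)$. For a formula $\psi$, let $R_\psi$ be the set of its satisfying assignments *projected on $S$*. All samples are projected in this way.

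**Definition 1 (Sampler).** On input $\psi$, a sampler $\mathcal G$ returns any requested number of independent draws from a distribution $p_{\mathcal G}(\psi,\cdot)$ on $R_\psi$. Separate calls are independent. The *ideal sampler* $\mathcal A$ has $p_{\mathcal A}(\psi,\sigma)=\mathtt{wt}(\sigma)/\sum_{\tau\in R_\psi}\mathtt{wt}(\tau)$.

We abbreviate $p=p_{\mathcal A}(\varphi,\cdot)$ and $q=p_{\mathcal G}(\varphi,\cdot)$.

**Definition 2 (Tilt).** We write $K=tilt(\mathtt{wt},\varphi)=\max_{\sigma,\tau\in R_\varphi}\mathtt{wt}(\sigma)/\mathtt{wt}(\tau)$.

**Definition 3 ($\varepsilon$-closeness and $\eta$-farness).** We call $\mathcal G$ *$\varepsilon$-close* to $\mathcal A$ if every formula $\psi$ and every $\sigma\in R_\psi$ satisfy
$$(1-\varepsilon)\,p_{\mathcal A}(\psi,\sigma)\le p_{\mathcal G}(\psi,\sigma)\le(1+\varepsilon)\,p_{\mathcal A}(\psi,\sigma).$$
We call it *$\eta$-far* from $\mathcal A$ on $\varphi$ if $\sum_\sigma|p(\sigma)-q(\sigma)|\ge\eta$.

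Because $2\min\{a,b\}=a+b-|a-b|$, being $\eta$-far is equivalent to
$$\sum_{\sigma\in R_\varphi}\min\{p(\sigma),q(\sigma)\}\le 1-\frac\eta2. \tag{1}$$

### 2.1 Barbarik2Kernel and the Subquery Consistency Assumption

Given distinct $x,y\in R_\varphi$, the randomized subroutine Barbarik2Kernel returns a formula $\hat\varphi$ with $R_{\hat\varphi}=\{x,y\}$. In [7], this is $\varphi\wedge(x\vee y)$ together with satisfiable constraints on fresh variables. Our proof works for any kernel with this solution set.

**Definition 4 (Subquery consistency).** We call $\mathcal G$ *subquery consistent* if, whenever $q(x)+q(y)>0$, its samples on $\hat\varphi$ are independent draws from $q$ conditioned on $\{x,y\}$.

## 3 Related Work

Conditional sampling was introduced by Chakraborty, Fischer, Goldhirsh and Matsliah [2] and by Canonne, Ron and Servedio [1]. The latter paper studies conditioning on pairs as a way to compare two probabilities. Chakraborty and Meel [3] used these ideas to build Barbarik, a tester for uniform samplers, and [7] extended the approach to arbitrary weights. The algorithm and Theorem 1 below are from [7]. Narayanan [8] gave nearly tight bounds, in terms of the domain size, for non-tolerant identity testing with pair queries.

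The closest later work is Barbarik3, by Pote ⓡ Meel [6]. It does not subsume Theorem 1: its cost grows with the number of variables, it needs the probabilities of the target, and it allows a narrower range of $\varepsilon$. However, Proposition 5 of [6] concerns the same event as our soundness proof. For total variation distance $d$ and $hi=1+a$, it says that a random pair exposes the sampler with probability at least $(d-a)/2$. A bound linear in the gap was therefore already known. Our inequality (3) gives $1-(1+a)(1-d)\ge d-a$, so it also proves that statement, with a factor of two to spare.

Summing a pointwise bound on a likelihood ratio to control statistical distance is a standard device in hypothesis testing and differential privacy; see Kasiviswanathan and Smith [5, Lemma 3.3]. Our observation is that this device, applied to the two orders of the sampled pair, replaces the decomposition in [7].

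## 4 An Overview of the Barbarik2 Algorithm

Put $\gamma=\eta-6\varepsilon$. Algorithm 1 restates the tester of [7] with its original parameters. The counts $t$ and $N$ are rounded up to integers.

> **Algorithm 1.** Barbarik2$(\mathcal G,\mathcal A,\varepsilon,\eta,\delta,\varphi,S,\mathtt{wt})$
>
> 1. Set $t=\left\lceil \ln(1/\delta)\big/\ln\frac{10}{10-\eta\gamma}\right\rceil$ and $n=8\ln(t/\delta)$.
> 2. Set $lo=\frac{1+\varepsilon}{1-\varepsilon}$ and $hi=1+\frac{\eta+6\varepsilon}{4}$.
> 3. Draw $t$ pairs $(x,y)$, with $x$ from $\mathcal G(\varphi)$ and $y$ from $\mathcal A(\varphi)$.
> 4. For each pair with $x\ne y$:
>    - Set $\alpha=\frac{\mathtt{wt}(x)}{\mathtt{wt}(y)}$, $\;L=\frac{\alpha\cdot lo}{1+\alpha\cdot lo}$ and $H=\frac{\alpha\cdot hi}{1+\alpha\cdot hi}$.
>    - Set $T=\frac{L+H}{2}$ and $N=\left\lceil \frac{nH}{(H-L)^2}\right\rceil$.
>    - Set $\hat\varphi=\text{Barbarik2Kernel}(\varphi,x,y)$ and draw $N$ samples from $\mathcal G(\hat\varphi)$.
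>    - If the fraction of these samples equal to $x$ exceeds $T$, return `REJECT`.
> 5. Return `ACCEPT`.

The algorithm is easiest to read in terms of *odds*, where a probability $\theta$ has odds $\theta/(1-\theta)\in[0,\infty]$. On $\hat\varphi$, the ideal sampler outputs $x$ with odds $\alpha=p(x)/p(y)$. The numbers $L$ and $H$ are the probabilities whose odds are $\alpha\cdot lo$ and $\alpha\cdot hi$.

### 4.1 Theoretical Analysis

**Theorem 1 ([7, Theorem 1]).** *Let $0\le\varepsilon<1/3$, $\;6\varepsilon<\eta\le2$ and $0<\delta\le1/2$. For every $\mathcal G$, $\varphi$ and $\mathtt{wt}$, the number of samples drawn by Barbarik2 is*
$$O\!\left(\frac{K^2\,\ln(1/\delta)\,\ln(t/\delta)}{\eta\gamma^3}\right)=\tilde O\!\left(\frac{tilt(\mathtt{wt},\varphi)^2}{\eta(\eta-6\varepsilon)^3}\right).$$
*With probability at least $1-\delta$, the output is*

- *`ACCEPT`, if $\mathcal G$ is $\varepsilon$-close to $\mathcal A$, whether or not it is subquery consistent;*
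- *`REJECT`, if $\mathcal G$ is subquery consistent and $\eta$-far from $\mathcal A$ on $\varphi$.*

*Remark 1.* The statement makes three conventions of [7] explicit.

- We take $\eta\le2$, since no two distributions are farther apart in $\ell_1$.
- The soundness proof in [7] assumes $\delta<1/2$. For a larger $\delta$, one runs the tester with $\delta=1/2$. That proof also assumes $t\ge3$, which we do not need.
- As in the sample-complexity lemma of [7, Appendix B], $\tilde O$ hides logarithms of $1/\eta$ and $1/\gamma$ as well as of $1/\delta$. They enter through the algorithm's parameter $n$.

## 5 Comparison of the Proofs

| Step | Proof in [7] | Proof in Appendix A |
|---|---|---|
| Exposing a far sampler | Partition $R_\varphi$ into three classes, bound the excess mass of one, subtract, bound two hitting probabilities and multiply | Sum the inequality that defines failure |
| Resulting probability | At least $\eta(\eta-6\varepsilon)/8$ | At least $\eta^2/4$ |
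| Bias of a close sampler | Two cases, according to which solution is heavier | One division |
| Error of the coin test | Separate estimates for completeness and soundness | One estimate for both |

The first row is the main simplification. The concentration estimate and the sample count are routine, and agree in substance with [7].

## 6 Conclusion

Barbarik2 is sound because a pair that escapes its test is nearly as likely to be drawn in reverse order, and this cannot be true of almost all pairs when the two distributions have small overlap. The rejection guarantee still depends on subquery consistency, which our argument does not help to verify.

# Appendix

## A Proof of Correctness of Barbarik2

Theorem 1 consists of the following three statements, each under its assumptions on $\varepsilon$, $\eta$ and $\delta$.

**Lemma 1.** *An $\varepsilon$-close sampler is rejected with probability at most $\delta$.*

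**Lemma 2.** *A subquery consistent, $\eta$-far sampler is accepted with probability at most $\delta$.*

**Lemma 3.** *Barbarik2 draws $O\big(K^2\ln(1/\delta)\ln(t/\delta)/(\eta\gamma^3)\big)$ samples.*

A *round* is the drawing and processing of one pair. We may imagine that all $t$ rounds are carried out, so that they are independent and the output is `REJECT` exactly when some round rejects.

Since $\varepsilon<1/3$, we have $lo=1+\frac{2\varepsilon}{1-\varepsilon}\le1+3\varepsilon$. Also $hi=1+3\varepsilon+\frac\gamma4=1+\frac\eta2-\frac\gamma4$. Hence
$$hi-lo\ge\frac\gamma4\qquad\text{and}\qquad 1\le lo<hi\le1+\frac\eta2\le2. \tag{2}$$

We use the Chernoff–Hoeffding bound [4, Theorem 1] in the following form. Let $\theta,u\in(0,1)$, let $B$ be the average of $N$ independent Bernoulli$(\theta)$ variables, and put
$$D_\theta(u)=u\ln\frac u\theta+(1-u)\ln\frac{1-u}{1-\theta}.$$
Then $e^{-ND_\theta(u)}$ is an upper bound on $\Pr[B\ge u]$ if $u>\theta$, and on $\Pr[B\le u]$ if $u<\theta$.

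**Lemma 4.** *Fix a pair $x\neq y$, and suppose that the $N$ samples of its round equal $x$ independently, each with probability $\theta$.*

1. *If $\theta$ has odds at most $\alpha\cdot lo$, the round rejects with probability at most $\delta/t$.*
2. *If $\theta$ has odds at least $\alpha\cdot hi$, the round rejects with probability at least $1-\delta/t$.*

*Proof.* The two hypotheses say that $\theta\le L$ and $\theta\ge H$, respectively. The rejection probability is nondecreasing in $\theta$, so we may take $\theta\in\{L,H\}$. We have $D_\theta(\theta)=D_\theta'(\theta)=0$, and $D_\theta''(u)=\frac1{u(1-u)}\ge\frac1H$ on $[L,H]$. Taylor's theorem gives
$$N D_\theta(T)\ge\frac{N(T-\theta)^2}{2H}=\frac{N(H-L)^2}{8H}\ge\ln\frac t\delta,$$
and both claims follow from the Chernoff–Hoeffding bound with $u=T$. ∎

### A.1 Proof of Lemma 1

Condition on a round's pair $x\ne y$ and on its formula $\hat\varphi$. By closeness on $\hat\varphi$, the odds of outputting $x$ are
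$$\frac{p_{\mathcal G}(\hat\varphi,x)}{p_{\mathcal G}(\hat\varphi,y)}\le\frac{(1+\varepsilon)\,p_{\mathcal A}(\hat\varphi,x)}{(1-\varepsilon)\,p_{\mathcal A}(\hat\varphi,y)}=\alpha\cdot lo .$$
By Lemma 4, the round rejects with probability at most $\delta/t$. Rounds with $x=y$ never reject. A union bound over the $t$ rounds finishes the proof. ∎

### A.2 Proof of Lemma 2

Consider one round, with independent $x\sim q$ and $y\sim p$. Let $E$ be the event
$$q(x)\,p(y)\le hi\cdot p(x)\,q(y).$$
For each $\sigma\in R_\varphi$, summing this inequality over the pairs $(\sigma,\tau)$ that satisfy it gives
$$\Pr[E\text{ and }x=\sigma]=\sum_{\tau:\,(\sigma,\tau)\in E}q(\sigma)p(\tau)\le\sum_{\tau\in R_\varphi} hi\cdot p(\sigma)q(\tau)=hi\cdot p(\sigma).$$
The same probability is also at most $\Pr[x=\sigma]=q(\sigma)\le hi\cdot q(\sigma)$. Therefore, by (1) and (2),
$$\Pr[E]\le hi\sum_{\sigma}\min\{p(\sigma),q(\sigma)\}\le\Big(1+\frac\eta2\Big)\Big(1-\frac\eta2\Big)=1-\frac{\eta^2}4. \tag{3}$$

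Outside $E$ we have $x\ne y$ and $q(x)/q(y)>\alpha\cdot hi$, where the ratio is $\infty$ if $q(y)=0$. By subquery consistency, this ratio is the odds with which $\mathcal G(\hat\varphi)$ outputs $x$. By Lemma 4, the round then rejects with probability at least $1-\delta/t\ge1/2$.

Each round thus rejects with probability at least $\eta^2/8\ge\eta\gamma/10$. The sampler is accepted with probability at most $(1-\eta\gamma/10)^t$, which is at most $\delta$ by the choice of $t$. ∎

### A.3 Proof of Lemma 3

We have $H-L=\frac{\alpha(hi-lo)}{(1+\alpha\cdot hi)(1+\alpha\cdot lo)}$. Using (2) and $1/K\le\alpha\le K$, we get
$$\frac{H}{(H-L)^2}=\frac{hi\,(1+\alpha\cdot hi)(1+\alpha\cdot lo)^2}{\alpha\,(hi-lo)^2}\le\frac{32}{\gamma^2}\cdot\frac{(1+2\alpha)^3}{\alpha}\le\frac{864K^2}{\gamma^2}, \tag{4}$$
since $(1+2\alpha)^3/\alpha=\alpha^{-1}+6+12\alpha+8\alpha^2\le27K^2$.

A round therefore draws at most $2+N=O\big(K^2\ln(t/\delta)/\gamma^2\big)$ samples. Since $\ln\frac{10}{10-\eta\gamma}\ge\frac{\eta\gamma}{10}$, there are $t=O\big(\ln(1/\delta)/(\eta\gamma)\big)$ rounds. Multiplying the two bounds proves the lemma and completes the proof of Theorem 1. ∎

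## B Better Parameters from the Same Proof

**Corollary 1.** *In Algorithm 1, use instead*
$$hi=lo\cdot\Big(1+\frac{\eta}{12}\Big),\qquad t=\Big\lceil\frac{24\ln(1/\delta)}{\eta}\Big\rceil,\qquad N=\Big\lceil\frac{nH(1-L)}{(H-L)^2}\Big\rceil,$$
*still with $n=8\ln(t/\delta)$. Under the assumptions of Theorem 1, both of its output guarantees hold, and the tester draws $O\big(K\ln(1/\delta)\ln(t/\delta)/\eta^3\big)$ samples.*

*Proof.* On $[L,H]$ we have $u(1-u)\le H(1-L)$. The proof of Lemma 4 therefore applies to the new $N$, and Lemma 1 follows as before.

From $\varepsilon<\eta/6$ we get $lo\le\frac{6+\eta}{6-\eta}\le2$, and so
$$lo\cdot\Big(1-\frac\eta2\Big)\le1-\frac{\eta(2+\eta)}{12-2\eta}\le1-\frac\eta6.$$
The first inequality in (3), together with (1), now gives $\Pr[E]\le(1+\frac\eta{12})(1-\frac\eta6)\le1-\frac\eta{12}$. Each round rejects a subquery consistent, $\eta$-far sampler with probability at least $\eta/24$, and $(1-\eta/24)^t\le\delta$.

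Finally, $hi\le7/3$ and $hi-lo\ge\eta/12$. Multiplying the identity in (4) by $1-L=1/(1+\alpha\cdot lo)$ gives
$$\frac{H(1-L)}{(H-L)^2}=\frac{hi\,(1+\alpha\cdot hi)(1+\alpha\cdot lo)}{\alpha\,(hi-lo)^2}=O\Big(\frac K{\eta^2}\Big).$$
Each of the $t$ rounds thus draws $O(nK/\eta^2)$ samples. ∎

*Remark 2.* Here $\ln(t/\delta)\le t+\ln(1/\delta)=O(\ln(1/\delta)/\eta)$, so the cost is also $O\big(K\ln^2(1/\delta)/\eta^4\big)$. This variant meets the bound of Theorem 1 even if $\tilde O$ is allowed to hide only logarithms of $1/\delta$.
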